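\documentclass[runningheads,orivec]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Mode Coverage from Continuity of Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Entropy-Controlled Flow Matching (ECFM), introduced by Maduabuchi, fits a
velocity to a reference field while allowing entropy to fall at rate at most
$\lambda$. Its central theorem asserts that every mode keeps a positive mass
at all times. We prove such a floor in half a page, uniformly over measurable
modes, from Pinsker's inequality and compactness of the time interval. A
separate argument shows that the regular minimizer is unique when the reference
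field has linear growth, so the floor is determined by the data of the problem.
The floor must be allowed to depend on the reference field: the original
statement omits this dependence and, read literally, is false. We also show that
without a reference field every minimizer is the classical Wasserstein geodesic.
The claimed identification with entropic optimal transport therefore fails.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A flow-based generator moves a base law $\mu_0$ to a data law $\mu_T$ along a
curve of measures $(\mu_t)_{t\in[0,T]}$. Flow matching learns the velocity of
this curve by regression on a reference field $u^\star$~\cite{lipman}. Matching
the endpoints says little about intermediate times, when the curve may pass
through a state of low entropy~\cite{ecfm,lcc} or leave a region that matters
almost empty.

\paragraph{Entropy budgets and mode coverage.}
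Maduabuchi~\cite{ecfm} adds the constraint $\frac{d}{dt}\cH(\mu_t)\ge-\lambda$,
where $\cH$ is differential entropy. The main text of that paper states ten
theorems. We take as its main theorem the one that expresses the purpose of the
constraint, namely mode coverage~\cite[Theorem~7, Sec.~2.8]{ecfm}. It says that
a minimizer obeying the regularity conditions of~\cite[App.~G]{ecfm} satisfies
\begin{equation}
\label{eq:claim}
\mu_0(A_k),\ \mu_T(A_k)\ge\alpha_k
\quad\Longrightarrow\quad
\inf_{t\in[0,T]}\mu_t(A_k)\ \ge\ \beta_k(\alpha_k,\lambda,T,\mu_0,\mu_T)>0
\end{equation}
for each of the modes $A_1,\dots,A_K$. The regularity conditions ask for
positive densities, absolutely continuous entropy, time-integrable Fisher
information, and bounded, separated modes with Lipschitz boundaries.

\paragraph{Our idea: use continuity of the entropy.}
The argument in~\cite[Apps.~G.2--G.3]{ecfm} tries to charge the depletion of a
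mode to the entropy budget. This cannot work, since a translation can deplete a
mode at constant entropy. We use only the continuity of $t\mapsto\cH(\mu_t)$.
Entropy is strictly concave, so its continuity forces the curve to be continuous
in total variation. The least mass that $\mu_t$ gives to a set of terminal mass
at least $\alpha$ is then a positive continuous function of $t$, and its minimum
is the floor.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof of mode coverage.}
Every feasible curve with positive densities has a floor, and one floor serves
all Borel sets of terminal mass at least $\alpha$
(Theorem~\ref{thm:main}(a)). Optimality, Fisher information and the geometry of
the modes play no part.

\item \textbf{The correct dependence of the floor.}
For each fixed $u^\star$ satisfying the linear-growth bound
of~\cite[App.~C.1]{ecfm}, statement~\eqref{eq:claim} holds as written
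(Theorem~\ref{thm:main}(b)). We do not prove~\eqref{eq:claim} with $\beta_k$
independent of $u^\star$, because that version is false
(Proposition~\ref{prop:false}).

\item \textbf{Pure transport is classical transport.}
When $u^\star\equiv0$, the optimal value is $W_2^2(\mu_0,\mu_T)/2T$ for every
feasible budget (Theorem~\ref{thm:pure}). The other headline claims
of~\cite{ecfm} are the identification with Schr\"odinger bridges and
$\Gamma$-convergence to the classical action. We give counterexamples to both in
Sec.~\ref{sec:pure}.
\end{itemize}

\paragraph{Relation to earlier work (what is new).}
We know of no proof of mode coverage besides the one proposed in~\cite{ecfm}.
That argument uses a decomposition of entropy by regions, a model of mass
redistribution, a dissipation estimate and traces on the boundaries of the modes.
It concerns one trajectory, and the paper derives uniqueness of that trajectory
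from duality and Schr\"odinger bridges in its Apps.~C--E. We need none of these
steps and use no result of~\cite{ecfm}.

Our tools have known sources. That convergence of entropies upgrades weak
convergence to $L^1$ convergence is the Kadec property of entropy; see
Visintin~\cite{visintin} and Borwein and Lewis~\cite{bl}. We reprove the case we
need by the midpoint argument of Csisz\'ar~\cite{csiszar}. For uniqueness we show
that entropy can be lowered to a prescribed profile at arbitrarily small cost.
The proof uses oscillations in the manner of Nash~\cite{nash}, and its iteration
is modelled on the one by which De Lellis and Sz\'ekelyhidi~\cite[Sec.~4]{dls}
prescribe the energy of Euler flows at every time. The closest precedent for
Theorem~\ref{thm:pure} is due to Liu, Pego and Slep\v{c}ev~\cite{lps}, who prove
the analogous result for curves whose densities are indicator functions. What we
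add is the application to mode coverage, the version of these constructions for
an entropy constraint, and the counterexamples.

\paragraph{Roadmap.}
Sec.~\ref{sec:setup} fixes notation, and Sec.~\ref{sec:coverage} contains the
whole proof of the floor along a trajectory. Sec.~\ref{sec:unique} proves
uniqueness, using one lemma whose proof is in the Appendix.
Sec.~\ref{sec:failure} shows which dependence cannot be removed, and
Sec.~\ref{sec:pure} treats pure transport.

\section{Theory}

\subsection{Setup and notation}
\label{sec:setup}

\paragraph{Entropy.}
Let $(\cP_2,W_2)$ be the quadratic Wasserstein space over $\R^d$. Put
$\cH(\mu)=-\int\rho\log\rho\,dx$ if $\mu=\rho\,dx$, and $\cH(\mu)=-\infty$ if
$\mu$ has no density. This is the sign used in the main text of~\cite{ecfm}.
We need two elementary facts. First, with $\gamma$ the standard Gaussian,
\[
\cH(\mu)=\tfrac d2\log2\pi+\tfrac12\int|x|^2\,d\mu-\KL(\mu\|\gamma).
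\]
The second moment is $W_2$-continuous, and $\KL$ is nonnegative and lower
semicontinuous~\cite[Lemma~9.4.3]{ags}. Hence $\cH<\infty$ and
\emph{$\cH$ is upper semicontinuous on $\cP_2$}. Second, let $\mu=\rho\,dx$ and
$\nu=\sigma\,dx$ in $\cP_2$ have finite entropy, and put $m=(\mu+\nu)/2$.
Pinsker's inequality $\KL(p\|q)\ge\frac12\|p-q\|_1^2$ gives
\begin{equation}
\label{eq:mid}
\cH(m)-\frac{\cH(\mu)+\cH(\nu)}2
=\frac{\KL(\mu\|m)+\KL(\nu\|m)}2
\ \ge\ \frac18\|\rho-\sigma\|_1^2 .
\end{equation}

\paragraph{Admissible paths.}
Throughout, $T>0$ and $0\le\lambda<\infty$, and $\mu_0,\mu_T\in\cP_2$ have finite
entropy. Let $\cA$ consist of the pairs $(\mu,v)$, where $(\mu_t)$ is a narrowly
continuous curve in $\cP_2$ with these endpoints and $v$ is a Borel field, such
that
\[
\partial_t\mu_t+\nabla\!\cdot(\mu_tv_t)=0\ \text{ in distributions},
\qquad
\int_0^T\!\!\int|v_t|^2\,d\mu_t\,dt<\infty .
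\]
Such curves are $W_2$-continuous~\cite[Theorem~8.3.1]{ags}. We write $\rho_t$ for
the density of $\mu_t$.

\paragraph{The ECFM problem.}
As in~\cite[App.~C.1]{ecfm}, the feasible set $\cA_\lambda$ consists of all pairs
in $\cA$ for which $t\mapsto\cH(\mu_t)$ is absolutely continuous on $[0,T]$ with
derivative at least $-\lambda$ a.e. Given a Borel field $u^\star$, the problem is
\begin{equation}
\label{eq:ecfm}
\boxed{\ \min_{(\mu,v)\in\cA_\lambda}\ \cJ(\mu,v),\qquad
\cJ(\mu,v):=\frac12\int_0^T\!\!\int|v_t-u^\star_t|^2\,d\mu_t\,dt .\ }
\end{equation}

\paragraph{Regularity assumptions.}
The next two conditions are in force only where we say so.
\begin{enumerate}
\item[(R)] \textbf{Regular path.} For each $t$ we have $\rho_t>0$ a.e.
For a.e.\ $t$ we have $\rho_t\in W^{1,1}_{\rm loc}$, and
$\int_0^T\!\int|\nabla\rho_t|^2/\rho_t\,dx\,dt<\infty$.
\item[(G)] \textbf{Reference field.} For a.e.\ $t$ the field $u^\star_t$ is
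continuous and $|u^\star_t(x)|\le c(t)(1+|x|)$, where $c\in L^2(0,T)$.
\end{enumerate}
Both come from~\cite{ecfm}: (R) from its Apps.~A.1 and~G.1, and (G) from its
assumption (S3) and App.~C.1.

\subsection{Mode coverage}
\label{sec:coverage}

\begin{lemma}[Continuous entropy gives continuous densities]
\label{lem:tv}
Let $(\mu_t)_{t\in[0,T]}$ be $W_2$-continuous, with $\cH(\mu_t)$ finite and
continuous in $t$. Then $t\mapsto\rho_t$ is continuous in $L^1(\R^d)$.
\end{lemma}

\begin{proof}
Fix $t$ and let $s\to t$. By~\eqref{eq:mid},
\[
\frac18\|\rho_s-\rho_t\|_1^2
\ \le\ \cH\Big(\frac{\mu_s+\mu_t}2\Big)-\frac{\cH(\mu_s)+\cH(\mu_t)}2 .
\]
The midpoint tends to $\mu_t$ in $W_2$, so by upper semicontinuity the first term
on the right has limit superior at most $\cH(\mu_t)$. The subtracted term tends
to $\cH(\mu_t)$. \qed
\end{proof}

\begin{theorem}[Mode coverage]
\label{thm:main}
Let $0<\alpha\le1$.
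\begin{enumerate}
\item[(a)] \textbf{(Floor along a trajectory).} Let $(\mu,v)\in\cA_\lambda$, with
$\rho_t>0$ a.e.\ for each $t$. There is $\beta>0$, depending only on $\alpha$ and
the curve, such that
\[
\mu_t(A)\ge\beta
\quad\text{for all $t\in[0,T]$ and all Borel $A$ with $\mu_T(A)\ge\alpha$.}
\]
\item[(b)] \textbf{(Dependence on the data).} Fix $u^\star$ satisfying (G). Then
one constant $\beta=\beta(\alpha,\lambda,T,\mu_0,\mu_T)>0$ serves in (a) for
every minimizer of~\eqref{eq:ecfm} that satisfies (R).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put
\[
b(t):=\inf\{\mu_t(A):\ A\text{ Borel},\ \mu_T(A)\ge\alpha\}.
\]
Fix $t$. Since $\rho_t>0$ a.e., there is $M>0$ with
$\mu_T(\{\rho_T>M\rho_t\})\le\alpha/2$. Every set $A$ in the infimum then satisfies
$\alpha\le\mu_T(A)\le\alpha/2+M\mu_t(A)$. Hence $b(t)\ge\alpha/(2M)>0$.

For every $A$ we have $|\mu_s(A)-\mu_t(A)|\le\|\rho_s-\rho_t\|_1$, and so
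$|b(s)-b(t)|\le\|\rho_s-\rho_t\|_1$. By Lemma~\ref{lem:tv}, $b$ is continuous.
Take $\beta=\min_{[0,T]}b>0$.

(b) Theorem~\ref{thm:unique} below shows that the data admit at most one such
curve, so they determine the function $b$. \qed
\end{proof}

\paragraph{Interpretation.}
Taking $A=A_k$ and $\alpha=\alpha_k$ gives~\eqref{eq:claim} for the given
reference field. The proof of (a) never uses the size of $\lambda$. The floor
comes from positivity of the densities and continuity of the entropy.

\subsection{Uniqueness of the regular minimizer}
\label{sec:unique}

\paragraph{Averaging two minimizers.}
The average of two feasible curves costs no more than they do on average, but it
has surplus entropy and may shed that surplus too quickly. The following lemma,
proved in the Appendix, removes the surplus.

\begin{lemma}[Lowering the entropy at small cost]
\label{lem:lower}
Assume (G). Let $(\mu,v)\in\cA$ have finite continuous entropy. Let $g$ be
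continuous on $[0,T]$ with $g(t)\le\cH(\mu_t)$, and with equality at $t=0$ and
$t=T$. For every $\eta>0$ there is $(\tilde\mu,\tilde v)\in\cA$ such that
\[
\cH(\tilde\mu_t)=g(t)\ \text{ for all }t,
\qquad
\cJ(\tilde\mu,\tilde v)\le\cJ(\mu,v)+\eta .
\]
\end{lemma}

We also use the standard chain rule for entropy
\cite[Corollary~2.4.10, Proposition~10.3.18, Theorem~10.4.6]{ags}: if
$(\mu,v)\in\cA$ satisfies (R), then $\cH(\mu_t)$ is absolutely continuous on
$[0,T]$ and
\begin{equation}
\label{eq:chain}
\frac{d}{dt}\cH(\mu_t)=-\int\nabla\rho_t\cdot v_t\,dx\qquad\text{for a.e. }t .
\end{equation}

\begin{theorem}[Uniqueness]
\label{thm:unique}
Assume (G). Any two minimizers of~\eqref{eq:ecfm} that satisfy (R) have the same
curve, and their velocities agree a.e.
\end{theorem}

\begin{proof}
Call them $(\mu^0,v^0)$ and $(\mu^1,v^1)$. Their common cost $V$ is finite by (G).
Put
\[
\bar\mu=\frac{\mu^0+\mu^1}2,\qquad
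\bar v=\frac{\rho^0v^0+\rho^1v^1}{\rho^0+\rho^1},\qquad
g(t)=\frac{\cH(\mu^0_t)+\cH(\mu^1_t)}2 .
\]
Since $(r,p)\mapsto|p|^2/r$ is convex, $(\bar\mu,\bar v)$ lies in $\cA$ and
satisfies (R). Its entropy is therefore absolutely continuous, and it is at least
$g$ by~\eqref{eq:mid}. Also $g$ is absolutely continuous with $g'\ge-\lambda$, so
the pairs that Lemma~\ref{lem:lower} produces from $(\bar\mu,\bar v)$ and $g$ are
feasible. Letting $\eta\to0$ and expanding the square,
\[
V\ \le\ \cJ(\bar\mu,\bar v)
=V-\frac14\int_0^T\!\!\int\frac{\rho^0\rho^1}{\rho^0+\rho^1}\,|v^0-v^1|^2\,dx\,dt .
\]
Thus $v^0=v^1=\bar v$ a.e. For a fixed velocity, the right side
of~\eqref{eq:chain} is linear in $\rho$. So $\cH(\bar\mu_t)-g(t)$ has derivative
zero, and it vanishes at $t=0$. Now~\eqref{eq:mid} gives $\rho^0_t=\rho^1_t$ for
every $t$. \qed
\end{proof}

\subsection{Failure of a floor independent of the reference field}
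\label{sec:failure}

\begin{proposition}[Mode depletion at constant entropy]
\label{prop:false}
Let $d=1$, $\mu_0=\mu_T=\cN(0,1)$ and $A=(-1,1)$, and fix any $\lambda\ge0$. For
every $\beta>0$ there are a bounded smooth field $u^\star$ and a minimizer
of~\eqref{eq:ecfm} satisfying (R) such that $\mu_{T/2}(A)<\beta$.
\end{proposition}

\begin{proof}
For $R>1$ put $m(t)=R\sin(\pi t/T)$, $\mu_t=\cN(m(t),1)$ and
$v_t=u^\star_t\equiv m'(t)$. The entropy is constant, the densities are positive,
and the Fisher information equals $1$. So the pair is feasible and regular. It is
a minimizer because its cost is zero. Finally
$\mu_{T/2}(A)\le e^{-(R-1)^2/2}$, which tends to $0$ as $R\to\infty$. \qed
\end{proof}

\paragraph{Consequence.}
Here $\alpha=\mu_0(A)$, $\lambda$, $T$, the endpoints and the mode do not change
with $R$, and the mode is a bounded interval. So the constant
in~\eqref{eq:claim} must depend on $u^\star$. The further assumption
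in~\cite[App.~G.2]{ecfm} does not exclude the example. It bounds $-\cH(\nu)$ and
$\KL(\mu_t(\cdot\,|A^c)\|\nu)$ for an auxiliary law $\nu$ on $A^c$, and
$\nu=\mu_t(\cdot\,|A^c)$ meets both bounds uniformly in $t$ and $R$.

\paragraph{Positivity is also needed.}
Take $u^\star\equiv0$ and translate the uniform law on $(0,1)$ to the uniform law
on $(4,5)$ at constant speed. This path has least kinetic energy and constant
entropy. The set $(0,1)\cup(4,5)$ has mass $1$ at both ends and mass $0$ at time
$T/2$.

\subsection{Pure transport and Schr\"odinger bridges}
\label{sec:pure}

\paragraph{The classical geodesic.}
Let $u^\star\equiv0$. The minimum of $\cJ$ over $\cA$ is
$W_2^2(\mu_0,\mu_T)/2T$~\cite{bb}. Since $\mu_0$ has a density, it is attained
only by the displacement interpolation $(\mu^{\rm OT},v^{\rm OT})$
\cite[Theorems~6.2.4, 7.2.2 and~8.3.1]{ags}. McCann's theorem says that
$t\mapsto\cH(\mu^{\rm OT}_t)$ is concave~\cite{mccann},
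\cite[Proposition~9.3.9]{ags}.

\begin{theorem}[The budget does not change the transport cost]
\label{thm:pure}
Let $u^\star\equiv0$. The set $\cA_\lambda$ is nonempty if and only if
$\cH(\mu_T)\ge\cH(\mu_0)-\lambda T$. In that case
\[
\inf_{\cA_\lambda}\cJ=\frac{W_2^2(\mu_0,\mu_T)}{2T}.
\]
If $(\mu^{\rm OT},v^{\rm OT})$ is feasible, it is the only minimizer. Otherwise
there is no minimizer.
\end{theorem}

\begin{proof}
Integrating the constraint shows that the inequality is necessary. Suppose it
holds, and let $g$ be the affine function joining the endpoint entropies, so that
$g'\ge-\lambda$. The function $\cH(\mu^{\rm OT}_t)$ is concave, hence at least
$g$. Being also upper semicontinuous, it is continuous on $[0,T]$.
Lemma~\ref{lem:lower} now gives feasible pairs with cost arbitrarily close to
$\min_{\cA}\cJ$. Any minimizer over $\cA_\lambda$ therefore minimizes over $\cA$.
\qed
\end{proof}

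This proves the convergence of values and minimizers asserted
in~\cite[Theorem~6]{ecfm}, with equality at every feasible $\lambda$. Three
related statements in the main text of~\cite{ecfm} fail. In each example below,
$d=1$ and $u^\star\equiv0$.

\paragraph{Minimizers need not be Schr\"odinger bridges.}
Theorem~5(1) of~\cite{ecfm} says that a minimizer has the marginals of a
Schr\"odinger bridge with some noise level $\varepsilon>0$. For
$\mu_0=\mu_T=\cN(0,1)$ the minimizer is the constant curve. The bridge with
reference $\sqrt{2\varepsilon}\,W$ is a mixture of Brownian bridges, whose
endpoint law is the coupling with density of the form
$f_0(x)f_T(y)e^{-(x-y)^2/4\varepsilon T}$~\cite{leonard}. This is the Gaussian
coupling whose correlation $r\in(0,1)$ solves $1-r^2=2\varepsilon Tr$. At time
$sT$, for $0<s<1$, the bridge has variance
\[
(1-s)^2+s^2+2s(1-s)(r+\varepsilon T)=1+s(1-s)\frac{(1-r)^2}{r}>1 .
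\]
So no $\varepsilon$ works. The equivalence in~\cite[Theorem~4]{ecfm} likewise
cannot mean that ECFM minimizers are Schr\"odinger bridges.

\paragraph{The $\Gamma$-limit is not the classical action.}
Keep these endpoints and take $\mu_t=\cN(0,(1-\frac12\sin(\pi t/T))^2)$. This
curve has finite action, and $\cH(\mu_{T/2})=\cH(\mu_0)-\log2$. Every curve in
$\cA_\lambda$ has entropy at least $\cH(\mu_0)-\lambda T/2$ at time $T/2$. By
upper semicontinuity, such curves cannot converge to $\mu$ in $W_2$ as
$\lambda\downarrow0$. So $\mu$ has no recovery sequence in the topology
of~\cite[App.~F.1]{ecfm}, contrary to the first assertion
of~\cite[Theorem~6]{ecfm}.

\paragraph{A minimizer need not exist.}
Let $T=1$, $\mu_0=\cN(0,1)$, $\mu_1=\cN(0,\frac14)$ and $\log2\le\lambda<1$. The
problem is feasible. The geodesic $\cN(0,(1-t/2)^2)$ has entropy rate $-1/(2-t)$,
which is below $-\lambda$ near $t=1$. By Theorem~\ref{thm:pure} there is no
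minimizer, contrary to~\cite[Theorem~2]{ecfm}.

\section{Conclusion}

Mode coverage along a feasible curve with positive densities follows from one
midpoint inequality and compactness of $[0,T]$. For a reference field of linear
growth, the regular minimizer is unique and its floor is a function of the data.
That function must involve the reference field, so checking the entropy budget
alone certifies no numerical floor. We have not addressed the density-floor and
stability theorems of~\cite{ecfm}.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:lower}}

We add fine ripples that travel with the flow. They lower the entropy by a
definite amount while barely changing the velocity, and we repeat until the
entropy equals $g$.

\subsubsection*{A.1. Random paths.}
By the superposition principle~\cite[Theorem~8.2.1]{ags}, some probability space
carries an absolutely continuous random path $X^0$ with $X^0_t\sim\mu_t$ and
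$\dot X^0_t=v_t(X^0_t)$. Let $\mathbb X$ be the Hilbert space of absolutely
continuous random paths on that space, with norm
\[
\|X\|^2=\E|X_0|^2+\E\int_0^T|\dot X_t|^2\,dt .
\]
This norm controls $\E\sup_t|X_t|^2$. Write $\cH(X_t)$ for the entropy of the law
of $X_t$, and set
\[
L(X)=\frac12\,\E\int_0^T|\dot X_t-u^\star_t(X_t)|^2\,dt,
\qquad
D(X)=\sup_t\big(\cH(X_t)-g(t)\big).
\]
Then $L(X^0)=\cJ(\mu,v)$, and $L$ is continuous by (G) and dominated convergence.
The law of $X_t$ is $W_2$-continuous in $(X,t)$, the entropy is upper
semicontinuous, and $[0,T]$ is compact. Hence $D$ is upper semicontinuous.

Call $X\in\mathbb X$ \emph{good} if $X_0\sim\mu_0$ and $X_T\sim\mu_T$, if
$\dot X_t=w_t(X_t)$ for some Borel field $w$, and if the gap
$\delta(t)=\cH(X_t)-g(t)$ is continuous and nonnegative. The path $X^0$ is good.

\subsubsection*{A.2. One ripple.}
We first reduce the largest gap by a definite amount.

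\begin{lemma}[Reducing the gap]
\label{lem:step}
Let $X$ be good and $D=D(X)$. Every neighbourhood of $X$ contains a good $X'$
with $D(X')\le D-\frac18\min(D,1)$.
\end{lemma}

\begin{proof}
We may assume $D>0$. Put $\kappa=\frac14\min(D,1)$.

\smallskip\noindent\textbf{Step 1 (amplitude).}
The function
\[
\ell(a):=-\frac1{2\pi}\int_0^{2\pi}\log(1+a\cos z)\,dz=\log\frac{2}{1+\sqrt{1-a^2}}
\]
increases from $0$ to $\log2$ on $[0,1)$. Choose $a_*\in(0,1)$ with
$\ell(a_*)=\kappa$. Choose a smooth $a:[0,T]\to[0,a_*]$ equal to $0$ on
$\{\delta\le D/2\}$ and to $a_*$ on $\{\delta\ge3D/4\}$. Then $a(0)=a(T)=0$, and
\begin{equation}
\label{eq:gap}
\delta-\ell(a)\le D-\kappa\ \text{ on }[0,T],
\qquad
\delta-\ell(a)\ge D/4\ \text{ where }a>0 .
\end{equation}

\noindent\textbf{Step 2 (phase).}
Let $\zeta>0$. Choose $\bar w\in C_c^\infty(\R^d\times(0,T);\R^d)$ with
$\E\int_0^T|(w_t-\bar w_t)(X_t)|^2dt\le\zeta^2$. Let $Y_t$ be the flow of
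$\bar w$, and let $\psi_t$ be the first coordinate of $Y_t^{-1}$. Then
$\partial_t\psi+\bar w\cdot\nabla\psi=0$ and $\nabla\psi\ne0$, and
$\psi_t(x)=x_1$ outside a fixed compact set. So $N=\nabla\psi/|\nabla\psi|^2$ is
bounded with bounded derivatives, and $P=N\otimes\nabla\psi$ is an orthogonal
projection of rank one. Define
\[
\Phi^n_t(x)=x+\frac{a(t)}n\sin\big(n\psi_t(x)\big)N_t(x),
\qquad
Z^n_t=\Phi^n_t(X_t).
\]
Uniformly in $(x,t)$,
\begin{equation}
\label{eq:jac}
\nabla\Phi^n_t=I+a\cos(n\psi)P+O(1/n).
\end{equation}
For large $n$ we thus have $\|\nabla\Phi^n_t-I\|\le(1+a_*)/2<1$, so $\Phi^n_t$ is a
diffeomorphism of $\R^d$. Consequently $\dot Z^n_t$ is a Borel function of
$(Z^n_t,t)$. Where $a(t)=0$, and in particular at the endpoints, $Z^n_t=X_t$.

\smallskip\noindent\textbf{Step 3 (velocity).}
Differentiating along $X$ and using the equation for $\psi$,
\[
\dot Z^n_t-\dot X_t=a\cos(n\psi)\,P(w-\bar w)+O\big((1+|w|)/n\big),
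\]
with the right side evaluated at $(X_t,t)$. Hence
$\limsup_n\|Z^n-X\|\le\zeta$.

\smallskip\noindent\textbf{Step 4 (entropy).}
By change of variables,
$\cH(Z^n_t)=\cH(X_t)+\E\log\det\nabla\Phi^n_t(X_t)$. This is continuous in $t$,
since the integrand is bounded and continuous. Let $p_t$ be the density of $X_t$,
so that $\sigma_t=(p_t\circ Y_t)\det\nabla Y_t$ is the density of
$Y_t^{-1}(X_t)$. By~\eqref{eq:jac},
\begin{equation}
\label{eq:drop}
\cH(Z^n_t)-\cH(X_t)=\int\log\big(1+a(t)\cos ny_1\big)\,\sigma_t(y)\,dy+O(1/n).
\end{equation}
Lemma~\ref{lem:tv} shows that $p_t$ is continuous in $L^1$. So is $\sigma_t$,
because the maps $f\mapsto(f\circ Y_t)\det\nabla Y_t$ are $L^1$ isometries and
are continuous in $t$ for each $f\in C_c(\R^d)$. The integrals
in~\eqref{eq:drop} are therefore equicontinuous in $t$. For fixed $t$ they tend
to $-\ell(a(t))$, since a bounded periodic function of $ny_1$ converges weak-$*$
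to its mean. The convergence is thus uniform in $t$.

It follows that the gap of $Z^n$ tends uniformly to $\delta-\ell(a)$, and it
equals $\delta$ where $a=0$. By~\eqref{eq:gap}, for large $n$ it lies in
$[0,D-\kappa/2]$. Take $X'=Z^n$, with $\zeta$ small and then $n$ large. \qed
\end{proof}

\subsubsection*{A.3. Iteration.}
Choose a closed ball $B_0\subset\mathbb X$ centred at $X^0$ on which
$L\le L(X^0)+\eta$. Given a closed ball $B_k$ with good centre $X^k$,
Lemma~\ref{lem:step} provides a good $X^{k+1}$ in its interior such that
\[
0\le D(X^{k+1})\le D(X^k)-\tfrac18\min\big(D(X^k),1\big).
\]
By upper semicontinuity there is a closed ball $B_{k+1}\subset B_k$ centred at
$X^{k+1}$, of radius in $(0,2^{-k}]$, on which $D\le D(X^{k+1})+2^{-k}$.

Then $D(X^k)\to0$, and $X^k$ converges to a path $X^\infty$ lying in every ball.
Hence $D(X^\infty)\le0$, that is, $\cH(X^\infty_t)\le g(t)$ for all $t$. Upper
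semicontinuity of the entropy gives the reverse bound,
$\cH(X^\infty_t)\ge\limsup_k\cH(X^k_t)\ge g(t)$.

Finally, let $\tilde\mu_t$ be the law of $X^\infty_t$, and put
$\tilde v_t(x)=\E[\dot X^\infty_t\mid X^\infty_t=x]$. The endpoint laws pass to
the limit. Differentiating $\E\,\varphi(X^\infty_t,t)$ for test functions
$\varphi$ gives the continuity equation. By Jensen's inequality the kinetic
energy is finite, and
\[
\cJ(\tilde\mu,\tilde v)\le L(X^\infty)\le\cJ(\mu,v)+\eta .
\]
This proves Lemma~\ref{lem:lower}. \qed

\end{document}
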